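# Worst-case size of dynamical cavity messages on bounded-degree random graphs with reciprocal edges

Claude

*Autonomous unpublished manuscript*

## Abstract

On a sparse random graph with reciprocal edges, a dynamical cavity message maps an imposed history to a path law. Metz and Pérez Castillo represent this map over $M$ time steps by a causal tree of depth $M$. We determine how far it can be compressed in the worst case, for Lipschitz dynamics with bounded in-degrees, bounded couplings and compactly supported initial laws. The answer is set by the branching number $\nu$ of the reciprocal edges. At fixed time step, amplitude and accuracy, polynomially many bits suffice if $\nu\le1$, and $O(M^2\nu^{M/2})$ bits suffice if $\nu>1$. On regular graphs this is essentially the square root of the size of the causal tree. For every such degree law with $\nu>1$, we construct a bounded noiseless model in which any sufficiently accurate representation needs $\Omega(\nu^{M/2}/M)$ bits for some initial law. A second model requires a size exponential in the physical time, uniformly in small time steps and in continuous time. For positive time steps, both lower bounds extend to noisy dynamics if exponentially large amplitudes are allowed. Finally, for $\nu>1$ we construct a discrete-time additive-input model with two coupling values whose message is PSPACE-hard to evaluate, for any noise strength and any fixed compactly supported initial law.

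## 1 Introduction

Neural, ecological and spin systems are often modelled by nonlinear dynamics on sparse random networks. Their mean-field description is written in terms of probability laws of whole trajectories, passed as messages along the edges [2–4]. Whether this description is useful at long times depends on how economically a message can be stored.

Metz and Pérez Castillo [1] recently derived these equations for continuous variables with general pairwise interactions, extending the directed theory of Ref. [5]. They find two kinds of closure. On directed graphs, a population of trajectories is enough. On reciprocal edges, a message is a conditional kernel, which must respond to any history imposed by the receiving node. They realize this kernel by a causal tree with one generation per time step, so that $M$ steps on a $c$-regular graph require of order $(c-1)^M$ vertices. They name more efficient representations of the kernel as a next step.

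Compact representations are known for unidirectional processes [6] and for linear–Gaussian dynamics [7]. For discrete spins, matrix-product messages are often very effective [8,9]. In the applications of Ref. [9], bond dimensions at most polynomial in the horizon were sufficient, although the authors note that quantitative guarantees are hard to obtain. Local-field equations give another exact description, again in terms of complete histories [10]. To our knowledge, none of these works gives a lower bound that applies to every representation of a message.

In this paper we prove such bounds for Lipschitz dynamics with bounded in-degrees and couplings. The relevant parameter is the mean number $\nu$ of further reciprocal edges at the end of a reciprocal edge. At fixed time step and small fixed accuracy, the worst-case size is polynomial in $M$ for $\nu\le1$, and is $\nu^{M/2}$ up to polynomial factors for $\nu>1$. Thus the exponent of the causal tree can be halved on regular graphs, and it cannot be reduced further in general. The lower bound uses a constructed noiseless interaction and an initial law with many atoms. We therefore also prove a computational obstruction, for a constructed discrete-time model with arbitrary noise and a fixed initial law.

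Several tools are borrowed. The locality estimate is of Lieb–Robinson type [11], as used for diffusions on sparse graphs in Ref. [12]. Our notion of representation is that of a "for each" sketch [13], and Lemma 2 is the standard bound for the index problem [14]. Cellular automata on trees and in the hyperbolic plane are known to perform polynomial-space computations in polynomial time [15,16], and error suppression by threshold votes goes back to von Neumann [17]. What is new is the size law and the scalar pairwise dynamics that realize these obstructions on a random tree.

Sec. 2 defines the model and the representation problem. Sec. 3 gives the upper bound and Sec. 4 the matching lower bound. Sec. 5 treats small time steps, continuous time and noise, and Sec. 6 treats fixed disorder laws. Two auxiliary arguments are given in Apps. A and B.

## 2 Model definitions

We use the ensemble of Ref. [1]. A vertex has in-degree $k$, out-degree $\ell$ and reciprocal degree $b$ with probability $p_{k,\ell,b}$. Throughout, $k\le D$, all couplings lie in $[-1,1]$, and the drift $f$ and interaction $g$ are Lipschitz.

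The averaged (barycentric) message is the path law of the root $o$ of the following random tree. The degrees of $o$ are drawn with weight proportional to $b\,p_{k,\ell,b}$, and $o$ has $b-1$ reciprocal and $k-b$ unreciprocated children. Reciprocal children are sampled in the same way. An unreciprocated child is drawn with weight proportional to $(\ell-b)p_{k,\ell,b}$, and has $b$ reciprocal and $k-b$ unreciprocated children. If the ensemble has no reciprocal edges, $o$ is sampled by this second rule.

The in-neighbours $\partial_v^{\rm in}$ of $v$ are its children, together with its parent if that edge is reciprocal. We write $|v|$ for the depth of $v$. The *reciprocal cluster* $\mathcal C$ consists of the vertices joined to $o$ by reciprocal edges. It is a Galton–Watson tree with mean offspring

$$
\nu=\frac{\sum b(b-1)\,p_{k,\ell,b}}{\sum b\,p_{k,\ell,b}},\tag{1}
$$

with $\nu=0$ in the fully directed case. On an undirected $c$-regular graph, $\nu=c-1$.

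For a time step $\Delta\in(0,1]$ and horizon $T=M\Delta$, the dynamics is

$$
x_v^{n+1}=x_v^n+\Delta\Big[-f(x_v^n)+\sum_{u\in\partial_v^{\rm in}}J_{vu}\,g(x_v^n,x_u^n)+\mathbf 1_{v=o}\big(h^n+\widetilde Jg(x_o^n,w^n)\big)\Big]+\zeta_v^n .\tag{2}
$$

Here $w$ is the imposed history, $h$ is a source, and the $\zeta_v^n$ are independent centred Gaussians of variance $\sigma^2\Delta$. The initial states are independent with law $p_0$, supported in $[-R,R]$. For $\sigma=0$ we also allow $\Delta=0$, meaning the corresponding differential equation. Its solution is unique among bounded configurations, because the vector field is Lipschitz in the supremum norm.

Let $\chi(y)=\min\{1,\max\{y,0\}\}$. A *query* is a tuple $Q=(w,h,\widetilde J,a)$ with $|w|,|h|\le R$, $|\widetilde J|\le1$ and $a\in\mathbb R$. Its answer is

$$
\Psi(Q)=\mathbb E\,\chi\big(x_o(T)-a\big),\tag{3}
$$

where the average is over the tree, couplings, initial states and noise.

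A *representation* assigns to each $p_0$ a random bit string, produced before the query is known. A decoder receives the string and the query. For every $p_0$ and every $Q$, it must return $\Psi(Q)$ within $\varepsilon$ with probability at least $3/4$. The decoder may know all parameters except $p_0$, and neither stage has a time limit. We denote by $S$ the least possible length of the string.

This definition covers sampled causal trees, trajectory populations, tensor factorizations and fitted parametric kernels, whenever they are stored at finite precision. Below, $C$ and $c_0$ denote positive constants that may change from line to line.

## 3 Half-depth trees with recorded boundary histories

The imposed history can affect the root through a distant vertex only by travelling there and back along reciprocal edges. Everything beyond that range can be simulated once and replaced by recorded trajectories.

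**Theorem 1.** *Let $\Delta\in(0,1]$, $T,R\ge1$, $\varepsilon\le1/2$ and $\lambda=T+\log(R/\varepsilon)$. There is a constant $C$, depending only on $f,g,D,\sigma$, such that*

$$
S\le C\varepsilon^{-2}M\lambda\sum_{r=0}^{\rho}\nu^r,\qquad \rho=\min\{\lfloor M/2\rfloor,\lceil C\lambda\rceil\}.\tag{4}
$$

*The decoder uses a number of arithmetic operations and evaluations of $f,g$ that is at most proportional to the right-hand side.*

*Proof.* Let $\Lambda$ be a Lipschitz constant of the bracket in Eq. (2), for the supremum norm on the states. Suppose that nonnegative numbers indexed by a subtree satisfy

$$
e_v^n\le A_v+\Lambda\Delta\sum_{j<n}\ \max_{\operatorname{dist}(u,v)\le1}e_u^j .
$$

Multiplying by $\omega^{|v|}$ with $\omega\in[1/2,2]$, taking the supremum over $v$ and using induction on $n$ gives

$$
\sup_v\omega^{|v|}e_v^n\le e^{2\Lambda T}\sup_v\omega^{|v|}A_v,\qquad n\le M.\tag{5}
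$$

Put $W_v^n=\sum_{j<n}\zeta_v^j$ and $Z=\sup_v2^{-|v|}\max_{n\le M}|W_v^n|$. There are at most $D^r$ vertices at depth $r$, so Gaussian tail bounds give $\mathbb EZ\le C\sqrt T$. Call a sample *good* if $Z\le4C\sqrt T/\varepsilon$. This has probability at least $1-\varepsilon/4$.

We compare three runs with the same disorder and noise:

- The *driven run* $x$ solves Eq. (2).
- The *free run* $\bar x$ solves it with $h=\widetilde J=0$.
- The *trimmed run* $x'$ solves Eq. (2) on $\mathcal C_\rho=\{v\in\mathcal C:|v|\le\rho\}$. The children of these vertices that lie outside $\mathcal C_\rho$, called boundary vertices, are clamped to their free trajectories.

On a good sample, Eq. (5) with $\omega=1/2$ bounds all three runs by $2^{|v|}e^{C\lambda}$.

An unreciprocated boundary vertex and its subtree receive no input from $\mathcal C$, so $x=\bar x$ there. A reciprocal boundary vertex has depth $\rho+1$, so $x=\bar x$ there up to step $\rho+1$. A discrepancy at step $\rho+2$ cannot reach the root before step $2\rho+3$. Hence $x_o'^M=x_o^M$ exactly when $\rho=\lfloor M/2\rfloor$.

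For the other choice of $\rho$, apply Eq. (5) to $|x-\bar x|$ with $\omega=2$, $A_o=e^{C\lambda}$ and all other $A_v=0$. The boundary discrepancy is then at most $2^{-\rho}e^{C\lambda}$. Applying Eq. (5) to $|x'-x|$ with $\omega=1$ gives $|x_o'^M-x_o^M|\le2^{-\rho}e^{C\lambda}$. This is at most $\varepsilon/8$ once $\rho$ is a large enough multiple of $\lambda$.

A *record* consists of the shape of $\mathcal C_\rho$ and its boundary, the couplings, the initial states, the paths $W_v$ on $\mathcal C_\rho$, and the free boundary trajectories. It does not depend on the query. Round all these numbers towards zero to multiples of $\eta$. Since $\rho=O(\lambda)$, Eq. (5) shows that $x_o'^M$ changes by at most $\eta e^{C\lambda}$. We can make this at most $\varepsilon/8$ using $O(\lambda)$ bits per number. A sample that is not good is stored as an empty record and answered by zero.

The decoder computes the trimmed run from a record and evaluates $\chi(x_o'^M-a)$. The bias is at most $\varepsilon/2$. By Chebyshev's inequality, the average over $\lceil8/\varepsilon^2\rceil$ independent records is within $\varepsilon$ of $\Psi(Q)$ with probability at least $7/8$.

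The expected length of a record is at most $CM\lambda\sum_{r\le\rho}\nu^r$. By Markov's inequality, the total length exceeds eight times its mean with probability at most $1/8$, and in that case we store nothing. This proves Eq. (4). ∎

For fully directed graphs, a record is a root with its incoming trajectories, and we recover a trajectory population. More generally, $S\le C\varepsilon^{-2}M\lambda^2$ whenever $\nu\le1$.

For $\nu>1$ and fixed $R,\varepsilon$, Eq. (4) gives both $S\le CM^2\nu^{M/2}$ and $S\le e^{CT}/\Delta$. The second bound removes the factor $1/\Delta$ from the exponent of the causal tree.

If $f$ and $g$ are computable in polynomial time, the decoder runs in time polynomial in the bound (4), since rounding errors of size $\eta/M$ per step are also absorbed by Eq. (5).

## 4 Lower bounds for supercritical reciprocal clusters

We now show that a supercritical reciprocal branch can act as a lookup table. The imposed history spreads an address through the cluster, and any vertex holding that address sends a signal back.

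**Theorem 2.** *Let $\nu>1$ and let all couplings equal $1$. There is $\delta>0$, depending only on the degree law, such that the following statements hold for $\varepsilon\le\delta$.*

*(a) Let $\sigma=0$ and $R=12$. For each $\Delta\in(0,1]$ there is a bounded Lipschitz $g$ such that, with $f=0$ and for all large $M$,*

$$
S\ge c_0\,\nu^{M/2}/M .
$$

*(b) Let $\sigma=0$ and $R=12$. There is a single pair of bounded Lipschitz functions $f,g$ such that $S\ge e^{c_0T}$ for all $T\ge T_0$ and all $0\le\Delta\le1/(D+3)$. The constants $c_0,T_0$ do not depend on $\Delta$.*

*(c) For each $\sigma>0$, statement (a), and statement (b) with $\Delta>0$, hold with unbounded Lipschitz $f,g$ and $R=e^{CT}$.*

All three parts use the same counting argument.

**Lemma 2.** *Suppose that there are queries $Q_1,\dots,Q_K$ and, for each $s\in\{0,1\}^K$, an initial law such that $\Psi(Q_m)\le\delta$ if $s_m=0$ and $\Psi(Q_m)\ge4\delta$ if $s_m=1$. Then $S\ge K/6$ for $\varepsilon\le\delta$.*

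*Proof.* Draw $s$ uniformly and let $X$ be the stored string. Each $s_m$ can be decoded from $X$ with probability at least $3/4$. Independence of the bits and Fano's inequality give

$$
S\ge I(s;X)\ge\sum_mI(s_m;X)\ge K\big(1-H_2(1/4)\big)\ge K/6,
$$

where $H_2$ is the binary entropy. ∎

Fix a large depth $r$ and put $K=\lfloor\nu^r/r\rfloor$. Independently, each vertex is left unlabelled with probability $1-1/r$, and otherwise receives a uniform label in $\{1,\dots,K\}$. A vertex labelled $m$ with $s_m=1$ is a *key of type $m$*, and starts in a state determined by $m$. All other vertices are *wires* and start at $0$. This defines an initial law for each $s$.

A wire is *connected* if it lies in $\mathcal C$ and all its ancestors are wires. Let $E_m$ be the event that some vertex of $\mathcal C$ at depth $r$ has label $m$ and only unlabelled ancestors. App. A shows that, for large $r$,

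$$
\mathbb P(E_m)\ge6\delta,\tag{6}
$$

with $\delta>0$ depending only on the degree law. This fixes $\delta$.

By Lemma 2, it suffices to find histories $w_m$ and thresholds $a_m$ such that, with $h=0$ and $\widetilde J=1$,

$$
s_m=0\ \Rightarrow\ x_o(T)\le a_m\ \text{a.s.},\qquad s_m=1\ \Rightarrow\ \mathbb P\big(x_o(T)\ge a_m+1\big)\ge5\delta.\tag{7}
$$

*Proof of Theorem 2(a).* Take $r=\lfloor M/2\rfloor$ and $\Gamma=D^4$. Consider the three sets $\{0\}$, $[1,\infty)$ and $\{-1-\kappa:0\le\kappa\le1\}$. For $x,y\ge1$, define

$$
\begin{aligned}
G(0,y)&=\min\{y,2\},\\
G(x,y)&=\chi(4-x)\,\chi\big(\Gamma(y-x)\big),\\
G(x,-1-\kappa)&=\big(\kappa^2-|x-1-\kappa|\big)_+ ,
\end{aligned}\tag{8}
$$

and set $G=0$ on the other six products of these sets. The nine products are at distance at least $1$ from each other, so $G$ extends to a bounded Lipschitz function on $\mathbb R^2$. Put $g=G/\Delta$.

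A key of type $m$ starts at $-1-\kappa_m$, where $\kappa_m=(K+m)/(10K^2)$. Keys never move, and wires are nondecreasing and stay in $\{0\}\cup[1,4+2D]$. Query $m$ imposes the constant history $q_m=1+\kappa_m$, with threshold $a_m=q_m$. Since

$$
\kappa_{m'}^2\le\frac1{25K^2}<|\kappa_m-\kappa_{m'}|\qquad(m'\ne m),
$$

only a key of type $m$ acts on a wire at level $q_m$.

Define a reference evolution $x^\circ$ as follows. A connected wire at depth $j$ equals $0$ up to step $j$, and equals $q_m$ from step $j+1$ on. Every other vertex keeps its initial state. Call a connected wire *matched* if it has an in-neighbour that is a key of type $m$. By Eq. (8), $x^\circ$ satisfies every update except those of matched wires. For a matched wire at depth $j$, the first violated update is the one producing step $j+2$.

If $s_m=0$, there are no matched wires. Then $x=x^\circ$ and $x_o^M\le q_m$.

Suppose that $s_m=1$ and $E_m$ occurs. Let $k\le r-1$ be the least depth of a matched wire. The probability of a matched wire at depth less than $r/2$ is at most $D\sum_{j<r/2}\nu^j/(rK)$, which tends to zero. We may therefore assume $k\ge r/2$ on an event of probability at least $5\delta$.

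Let $o=v_0,\dots,v_k$ be the path to a matched wire at depth $k$. Deviations from $x^\circ$ originate at depth at least $k$, no earlier than step $k+2$, and travel one edge per step. Hence $v_j$ is still exactly at $q_m$ at step $2k+1-j$. Let $e_j$ be its excess over $q_m$ one step later. Eq. (8) gives

$$
e_k\ge\kappa_m^2,\qquad e_j\ge\min\{1,\Gamma e_{j+1}\}\quad(j<k).
$$

For $r\ge10$ we have $\Gamma^k\kappa_m^2\ge D^{2r}/(100K^2)\ge1$, so $e_0\ge1$. Since $2k+2\le M$ and wires do not decrease, Eq. (7) follows. Lemma 2 gives $S\ge K/6\ge c_0\nu^{M/2}/M$. ∎

Combining this with Theorem 1, the model (8) satisfies

$$
c_0\,\frac{\nu^{M/2}}{M}\le S\le CM^2\nu^{M/2}.\tag{9}
$$

The same interaction has messages of polynomial size on every ensemble with $\nu\le1$. Reciprocal edges therefore force exponential growth only when they branch supercritically.

## 5 Small time steps, continuous time and noise

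The preceding construction copies a real number in one step, so it does not survive the limit $\Delta\to0$. We replace exact copying by relaxation. Each key now follows an unstable equation, and only the correct imposed history keeps it balanced.

*Proof of Theorem 2(b).* Let $[t_1,t_2,t_3,t_4]$ denote the trapezoidal function equal to $1$ on $[t_2,t_3]$ and to $0$ outside $(t_1,t_4)$. Put

$$
\alpha=[1,\tfrac32,4,5],\qquad\beta=[-1,0,1,2],\qquad\gamma=[-2,-1,2,3].
$$

Wires have states $x,y\in[0,5]$. Keys have states $z-10$, with $z\in[-2,3]$. Define

$$
\begin{aligned}
f(x)&=0,& g(x,y)&=(y-x)_+,& g(x,z-10)&=\alpha(x)\beta(z),\\
f(z-10)&=-\gamma(z)z,& g(z-10,y)&=-\gamma(z)\min\{y,1\},& g(z-10,z'-10)&=0,
\end{aligned}\tag{10}
$$

and extend $f,g$ to bounded Lipschitz functions.

Both intervals are invariant for $\Delta\le1/(D+3)$. Indeed, each in-neighbour contributes between $0$ and $5-x$ to the drift of a wire. The drift of a key has modulus at most $(D+3)\gamma(z)$, and $\gamma(z)$ is at most the distance to the endpoints. In particular, wires are nondecreasing.

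Write $\partial$ for the time derivative when $\Delta=0$, and for the forward difference quotient otherwise. Let $E(t)=e^t$ or $(1+\Delta)^{t/\Delta}$, respectively, so that $E(t)\ge2^t$. For a bounded history $y$, define the future average

$$
\hat y(t)=\int_0^\infty e^{-\tau}y(t+\tau)\,d\tau\qquad\text{or}\qquad\hat y(t)=\sum_{j\ge0}\frac{\Delta\,y(t+j\Delta)}{(1+\Delta)^{j+1}} .
$$

In both cases $\widehat{\partial y}(0)=\hat y(0)-y(0)$, and the solutions of $\partial z=z-y$ are

$$
z(t)=\hat y(t)+\big(z(0)-\hat y(0)\big)E(t).\tag{11}
$$

Take $r=\lfloor(T-11)/(9+\log_2\nu)\rfloor$, and let $T_1$ be the first admissible time with $2^{T_1}\ge24K2^r$. Put $q_m=\frac23+\frac m{3K}$. The history $w_m$ equals $q_m$ before $T_1$, and equals $2$ from $T_1$ on. The threshold is $a_m=2$.

For query $m$, define a reference wave by

$$
u_{-1}=w_m,\qquad\partial u_k=u_{k-1}-u_k,\qquad u_k(0)=0\quad(k\ge0).
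$$

Each $u_k$ is nondecreasing, $u_k\le u_{k-1}\le2$, and $u_k\le1$ up to time $T_1$.

Let $y_{k,m}=\min\{u_k,1\}$. If $w_m$ stayed at $q_m$ forever, the identity for $\widehat{\partial y}$ would give $\hat u_k(0)=2^{-k-1}q_m$. Times from $T_1$ on carry total weight $1/E(T_1)$ in the future average. Therefore

$$
\big|\hat y_{k,m}(0)-2^{-k-1}q_m\big|\le1/E(T_1).\tag{12}
$$

We start a key of type $m$ at $z(0)=\hat y_{r-1,m}(0)$.

If the root is a key, then $x_o<0$, so assume that it is a wire. Wires that are not connected stay at $0$, because they have no connected in-neighbour and $\alpha(0)=0$. Consider the candidate solution in which each connected wire at depth $k$ follows $u_k$, and each key solves its own equation with these inputs.

A key then receives the input $y=y_{k,m}$ if it is a reciprocal child of a connected wire at depth $k$, and the input $y=0$ otherwise. Call it *balanced* if it has type $m$ and is a reciprocal child of a connected wire at depth $r-1$.

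Since $q_m\in(2/3,1]$ and the $q_m$ are spaced by $1/(3K)$,

$$
\big|2^{-r}q_{m'}-2^{-k-1}q_m\big|\ge\frac{2^{-r}}{6K}\qquad\text{whenever }(k,m')\ne(r-1,m).
$$

Together with Eq. (12), this shows that every key that is not balanced satisfies $|z(0)-\hat y(0)|\,E(T_1)\ge2$. This includes the keys with $y=0$.

A key obeys $\partial z=z-y$ while $z\in(-1,2)$, and $0\le\hat y\le1$. By Eq. (11), a key that is not balanced has left $(-1,2)$ by time $T_1$. The sign of its drift prevents it from returning. It therefore never acts on a wire, since $\alpha$ vanishes up to $T_1$ and $\beta$ vanishes afterwards.

If $s_m=0$, there are no balanced keys. The candidate is then the solution, and $x_o(T)\le2$.

Suppose that $s_m=1$ and $E_m$ occurs, so that a balanced key exists. The candidate is the solution up to the first time at which $u_{r-1}\ge1$. From then on, both $u_{r-1}$ and the parent of the key remain at least $1$. The key thus receives exactly $y_{r-1,m}$ at all times. By Eq. (11), it stays in $[0,1]$, where $\beta=\gamma=1$.

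It remains to bound the travel times. Suppose that nonnegative histories satisfy $\partial y_i\ge y_{i-1}-y_i$ for $i=1,\dots,j$, and that $y_0\ge Y$ from time $t_0$ on. Then

$$
y_j(t_0+\tau)\ge Y(1-j/\tau).\tag{13}
$$

Indeed, the comparison solution is $Y$ times the probability that a sum of $j$ independent waiting times is at most $\tau$. These waiting times are exponential, or $\Delta$ times geometric, with mean one, so Markov's inequality gives Eq. (13).

Apply Eq. (13) down the path from the imposed history. The parent of the balanced key reaches $3/2$ by time $T_1+4r+1$. Its drift is then at least $1$ until it reaches $4$, which takes at most three more time units. Applying Eq. (13) up the same path, the root reaches $3$ within a further time $4r+1$.

The total time is at most $T_1+8r+5\le(9+\log_2\nu)r+11\le T$. Hence Eq. (7) holds, and $S\ge K/6\ge e^{c_0T}$ for large $T$. ∎

*Proof of Theorem 2(c).* In both examples, all states and imposed histories have modulus at most $R_0-1$, where $R_0=2D+13$. Modify $f,g$ outside this range so that they vanish when an argument has modulus at least $R_0$. Define

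$$
\tilde f(x)=\sum_{j\ge0}2^jf(2^{-j}x-4R_0),\qquad\tilde g(x,y)=\sum_{j\ge0}2^jg(2^{-j}x-4R_0,\,2^{-j}y-4R_0).
$$

The summands have disjoint supports, so $\tilde f,\tilde g$ are Lipschitz. For each $j$, the map $x\mapsto2^j(x+4R_0)$ sends the noiseless runs above to noiseless runs of the new model.

By Eq. (5) with $\omega=1/2$, noise changes $x_o(T)$ by at most $Ze^{2\Lambda T}$, uniformly in $j$. This is at most $e^{CT}$ outside an event of probability $\delta$. Choose the least $j$ with $2^j\ge2e^{CT}+2$, and use the thresholds $2^j(a_m+\frac12+4R_0)$. Eq. (7) then gives $\Psi\le\delta$ when $s_m=0$ and $\Psi\ge4\delta$ when $s_m=1$. Lemma 2 applies, with amplitudes $e^{O(T)}$. ∎

Theorem 1 depends on $R$ only through $\log R$. Consequently, Eq. (9) also holds for the noisy version of the first model, and the polynomial bound for $\nu\le1$ is unaffected by these amplitudes.

## 6 Fixed disorder laws and additive-input models

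In Theorem 2 the information resides in $p_0$. When the model has a short description, that description is itself a small representation, and only the cost of decoding can be an obstacle. This obstacle already occurs in the additive-input class $g(x,y)=g_{\rm add}(y)$, where an imposed history is an ordinary source shift.

**Theorem 3.** *Let $\nu>1$, and let $\theta>0$ be the probability that $\mathcal C$ is infinite. Let each reciprocal edge carry a symmetric coupling equal to $1$ or $1/(D+1)$ with equal probability. Fix a rational $\Delta\in(0,1]$.*

*There are Lipschitz, piecewise linear, polynomial-time computable functions $f,g_{\rm add}$ with the following property. For every fixed $\sigma\ge0$ and every fixed compactly supported $p_0$, it is PSPACE-hard to approximate $\Psi(Q)$ within $\theta/3$. The input is $M$ in unary and a query with $\widetilde J=0$ and $|h|\le C(1+\sigma\sqrt M)$.*

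*Consequently, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, this message has no representation of polynomial size with accuracy $\theta/3$ and a polynomial-time decoder, however long the preprocessing takes.*

*Proof.* We first describe a finite automaton on the tree. One state is *asleep*, and all vertices start in it. The next state of a vertex depends on its own state and on the number of its in-neighbours in each awake state across each of the two coupling values. A sleeping vertex without awake in-neighbours stays asleep. The source acts as a parent of the root with prescribed states. App. B realizes any such automaton by Eq. (2).

We reduce from the truth of quantified Boolean formulas in conjunctive normal form, which is PSPACE-complete [18]. Let the variables be $z_1,\dots,z_I$, and prepend a dummy variable $z_0$. Write the formula as a word of blocks of $I+1$ letters, with separators and an end marker. The first block lists the quantifiers. Every other block describes a clause, its letters stating whether each variable occurs positively, negatively or not at all.

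A bit can be substituted for the first remaining variable letter by letter, with finite memory. In each block, one overwrites the first unmarked letter by a mark, recording in a clause block whether the substitution satisfies the clause. Finite memory also suffices to read off the first remaining quantifier or, when none remains, the truth value.

Fix an integer $L\ge3$, to be chosen below. The source has phase $-1$ and displays the word, one letter per step. A sleeping vertex wakes when it sees an awake in-neighbour, which is necessarily its parent. It takes the parent's phase plus one modulo $L$, and stores the bit given by the coupling on that edge. Phases allow it to distinguish its parent from its children.

Each awake vertex displays the letter that its parent displayed one step earlier. Vertices of phase zero, called *heads*, first substitute their own bit. Thus exactly the vertices of $\mathcal C$ wake, and a head at depth $iL$ holds the formula with $z_0,\dots,z_i$ fixed.

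After the word has passed, vertices issue permanent reports $(Y,Y_+)$, consisting of integers at most $D^L$:

- A head with no quantifier left reports $(1,1)$ if its formula is true, and $(1,0)$ otherwise.
- Every other vertex waits for the reports of all its reciprocal children and adds them, obtaining $(Y,Y_+)$. A vertex that is not a head reports this sum.
- A head with a remaining quantifier reports $(0,0)$ if $Y=0$. Otherwise it reports $(1,1)$ when $Y_+/Y$ is at least $1/4$ for $\exists$, or at least $3/4$ for $\forall$. In the remaining cases it reports $(1,0)$.

The root reports within $2IL+2$ steps plus the length of the word. We take $M$ one larger than this number.

Call a head at depth at most $IL$ *alive* if its subtree in $\mathcal C$ reaches depth $IL$. This has probability at least $\theta$, and is equivalent to its report having first entry $1$. Put $\eta=\theta/20$. We claim that, for any formula it holds, a head conditioned to be alive reports the wrong truth value with probability at most $\eta$.

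The claim is immediate at depth $IL$. For a shallower head, condition on the next $L$ generations of the tree and on which heads in the last of them are alive. These $Y$ heads have independent uniform bits and independent subtrees, so their reports are independent and identically distributed.

By induction, each of them reports true with probability within $\eta$ of $0$, $1/2$ or $1$, according to whether zero, one or two of the substitutions give a true formula. An error therefore requires $Y_+/Y$ to deviate from its mean by at least $1/5$. By Chebyshev's inequality, this has probability at most $7/Y$.

Let $N_0=\lceil14/\eta\rceil$. By App. A, $L$ can be chosen independently of the formula so that $\mathbb P(Y<N_0\mid Y\ge1)\le\eta/2$. The total error probability is at most $\eta$, which proves the claim.

The root thus reports $(1,1)$ with probability at least $\theta(1-\eta)$ for a true formula, and at most $\eta$ for a false one. App. B constructs a query whose answer is within $\eta$ of this probability. Hence $\Psi\ge0.9\,\theta$ for true formulas and $\Psi\le0.1\,\theta$ for false ones, which proves hardness.

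For the last assertion, take a majority over polynomially many independent representations. Some fixed choice of their strings and of the decoder's random bits is correct for all formulas of a given length, as in Adleman's argument [19]. This choice gives polynomial-size circuits for a PSPACE-complete problem. ∎

For the same $f$ and $g_{\rm add}$, Theorem 1 provides a polynomial-size representation with a polynomial-time decoder on every bounded-degree ensemble with $\nu\le1$.

## 7 Conclusions

For Lipschitz dynamics with bounded in-degrees and couplings, the distinction in Ref. [1] between trajectory populations and conditional kernels becomes a sharp transition in worst-case size. It occurs at $\nu=1$. Up to that point, polynomial size is always attainable. Beyond it, the optimal size at fixed time step and small fixed accuracy is $\nu^{M/2}$ up to polynomial factors, and half-depth trees with recorded boundary histories attain it.

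The lower bounds concern constructed interactions, so they do not exclude efficient schemes for particular neural or Lotka–Volterra models. They apply to a message that must answer histories chosen after it is stored, and do not bound the cost of a single undriven average. The upper bound controls storage and evaluation, but not the initial cost of generating the records. We have not determined whether an exponential lower bound persists with fixed positive noise and bounded amplitudes, nor the exact growth rate in continuous time.

## A Branching estimates

To prove Eq. (6), let $Y$ count the vertices of $\mathcal C$ at depth $r$ whose ancestors are all unlabelled. This is generation $r$ of a Galton–Watson process with offspring at most $D$ and mean $\mu=\nu(1-1/r)$. For large $r$ we have $\mu\ge(1+\nu)/2$, and

$$
\mathbb EY=\mu^r\ge\frac{\nu^r}4,\qquad\operatorname{Var}Y\le\frac{D^2\mu^{2r}}{\mu(\mu-1)} .
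$$

The Paley–Zygmund inequality bounds $\mathbb P(Y\ge\nu^r/8)$ below by a positive constant. The labels at depth $r$ are independent of $Y$. Given $Y\ge\nu^r/8$, the probability that none of these vertices has label $m$ is at most $e^{-Y/(rK)}\le e^{-1/8}$. This proves Eq. (6).

For the choice of $L$ in Sec. 6, let $Z_L$ be the size of generation $L$ of $\mathcal C$. Given $Z_L$, the number $Y$ of alive heads is binomial with success probability at least $\theta$. Choose $N_1$ such that $\mathbb P(\mathrm{Bin}(N_1,\theta)<N_0)\le\eta\theta/4$.

Since $\nu>1$, almost surely $Z_L$ either vanishes eventually or tends to infinity. We can therefore choose $L\ge3$ with $\mathbb P(1\le Z_L<N_1)\le\eta\theta/4$. Then $\mathbb P(1\le Y<N_0)\le\eta\theta/2$, and dividing by $\mathbb P(Y\ge1)\ge\theta$ gives the required bound.

## B Realizing a finite automaton by noisy additive-input dynamics

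Number the states $0,\dots,A$, with $0$ asleep. The states that have reported $(1,1)$ come last, starting from $s_*$. Put $d=D+1$, and write the two couplings as $d^{e-1}$ with $e\in\{0,1\}$.

Suppose that a vertex is in state $s$ and has $N_{i,e}$ in-neighbours in the awake state $i$ across coupling $d^{e-1}$. Encode this information by

$$
V=s\,d^{2A}+\sum_{i=1}^A\sum_{e=0}^1N_{i,e}\,d^{2i-2+e}<V_*:=(A+1)d^{2A}.
$$

There are no carries, because $N_{i,e}\le D$. Let $\pi(V)$ be the next state, defined arbitrarily on codes that never occur. Set $F_0(V)=\pi(V)d^{2A}$. Set $G_0(V)=d^{2\pi(V)-1}$ if $\pi(V)\ge1$, and $G_0(V)=0$ otherwise. Then

$$
V_v^{n+1}=F_0(V_v^n)+\sum_{u\in\partial_v^{\rm in}}J_{vu}G_0(V_u^n),\qquad V_v^0=0,\tag{14}
$$

simulates the automaton, whose state at step $n$ is $\pi(V_v^n)$. A source in state $i$ adds $d^{2i-1}$ at the root. Unreciprocated children stay asleep, so their couplings play no role.

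Set $F_0=G_0=0$ at integers outside $[0,V_*)$. Extend both functions to be constant within distance $1/4$ of each integer and linear in between. They take values in $[0,V_*]$ and are supported in $[1/4,V_*]$. With $B=8dV_*$, define

$$
F(x)=\sum_{j\ge0}B^jF_0(B^{-j}x),\qquad G(x)=\sum_{j\ge0}B^jG_0(B^{-j}x),
$$

and put $f(x)=(x-F(x))/\Delta$ and $g_{\rm add}=G/\Delta$. The summands have disjoint supports, so these functions are Lipschitz, piecewise linear and computable in polynomial time.

Fix $j\ge1$, and suppose that $|x-B^jV|\le B^j/4$ for a code $V$. If $V\ge1$, then $F(x)=B^jF_0(V)$ exactly. If $V=0$, only lower scales can contribute, and $|F(x)|\le V_*B^{j-1}$. The same statements hold for $G$. In one update of Eq. (2), these errors sum to at most $dV_*B^{j-1}=B^j/8$.

At most $MD^{M+1}$ noise variables can affect $x_o^M$. With probability at least $1-\eta$, all of them have modulus at most $C\sigma\sqrt M$. Choose the least $j\ge1$ for which $B^j/8$ exceeds this bound and $p_0$ is supported in $[-B^j/4,B^j/4]$. Then $B^j=O(1+\sigma\sqrt M)$.

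Represent source state $i$ by $h^n=B^jd^{2i-1}/\Delta$. On the event just described, induction gives

$$
|x_v^n-B^jV_v^n|\le B^j/4\qquad\text{for }|v|+n\le M.
$$

Finally, take $a=B^j(s_*d^{2A}-1/2)$. On the same event, $\chi(x_o^M-a)$ is exactly the indicator that the root has reported $(1,1)$ by step $M-1$. Thus $\Psi(Q)$ is within $\eta$ of the probability of that report.
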